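# The Jacobi Identity Cannot Be Built into Universal Neural Metriplectic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact enforcement of the Jacobi identity is shown to be incompatible with universal approximation of metriplectic data. In every dimension $n\ge 6$, a smooth nondegenerate metriplectic system is constructed such that all uniformly nearby metriplectic data satisfying the Jacobi identity are noncomputable. Consequently, a single positive error floor applies to every architecture that builds in this identity, whatever its size, activations or weights. Each such architecture also fails on a target that is itself computable. The same results hold for Poisson operators without an entropy when $n\ge5$, so the Jacobi identity has no effective general solution, even approximately. The proof simulates Turing machines by $C^\infty$ actions of finitely presented groups on the circle.

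## 1 Introduction

A metriplectic, or GENERIC, system (Morrison, 1986; Grmela and Öttinger, 1997) has the form
$$\dot x=L\nabla E+M\nabla S,\qquad L\nabla S=M\nabla E=0,$$
with $L$ skew-symmetric and $M$ symmetric positive semi-definite. These algebraic conditions give $\dot E=0$ and $\dot S\ge0$. The formalism also imposes one differential condition, the Jacobi identity
$$\sum_\ell L_{i\ell}\partial_\ell L_{jk}+L_{j\ell}\partial_\ell L_{ki}+L_{k\ell}\partial_\ell L_{ij}=0, \tag{1}$$
which makes the reversible motion Hamiltonian.

The neural metriplectic systems (NMS) of Gruber et al. (2025) satisfy the algebraic conditions for all weights. They also approximate the data $L,M,E,S$ uniformly on compact sets where $\nabla E,\nabla S\neq0$ (their Proposition 3.7). They do not enforce (1), and parameterizations that do are left to future work (their Remark 3.5). This raises the question of whether any parameterization is both universal and fully metriplectic.

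For $n\le3$ there is no conflict, since $L\nabla S=0$ with $\nabla S\ne0$ implies (1) for smooth data. It will be shown that for $n\ge6$ the answer is negative for every model that can be evaluated by a computer. The Jacobi identity can force a holonomy group to satisfy prescribed relations, and these relations can force it to carry out a computation.

**Contributions.** The following hold for metriplectic data when $n\ge6$, and for Poisson operators when $n\ge5$. **(1)** There is a smooth target with a uniform neighborhood containing no computable solution of the Jacobi identity (Theorem 3.3). **(2)** Standard networks cannot solve the identity in this neighborhood even with arbitrary real weights (Corollary 3.4). **(3)** Every architecture that enforces the identity misses a computable smooth target (Theorem 3.5). **(4)** The information needed to remove the obstruction in (1) is determined exactly (Proposition 3.6).

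## 2 Previous and Related Work

**Soft constrained methods.** Šípka et al. (2023) learn $L$ directly, with the residual of (1) as a penalty. They enforce the identity exactly only in dimension three, and they note that no general solution is known in arbitrary dimension. Corollary 3.4 shows that a penalty of this kind cannot always be brought to zero on the whole domain without a loss of accuracy.

**Hard constrained methods.** Existing exact methods treat special classes. These include symplectic forms (Chen et al., 2021), operators with a global Darboux chart (Jin et al., 2022), and regular Nambu tensors (Dhesi et al., 2026). In the thermodynamic setting, Sulskis and Ravi (2026) take the entropy to be a Casimir of a Poisson operator, and Gu and Wang (2026) reconstruct rank-two Poisson operators locally. The results below show that no effective list of such constructions can be universal.

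**Obstructions.** The closest geometric precedent is the theorem of Haefliger (1958) that analytic codimension-one foliations have no null-homotopic closed transversals. That obstruction disappears once bump functions are allowed, whereas the present one does not. Colbrook et al. (2022) exhibit accurate networks that no algorithm can find. Here, the required networks do not exist.

**Ingredients.** Miller (1981) constructed a finitely presented group whose nontrivial quotients all have unsolvable word problem, and Myers (1974) constructed tiles with only noncomputable tilings. Calegari (2006) used finite presentations to constrain circle actions. The main new step here is to obtain a phenomenon like Miller's within $C^\infty$ circle diffeomorphisms. It uses the history tape of Bennett (1973), an affine encoding of tapes in the spirit of Moore (1990), and finite presentation arguments modeled on Baumslag (1972) and on Thompson's groups (Cannon et al., 1996). The passage to Poisson operators uses a theorem of Gompf (2023), the coupling decomposition of Vorobjev (2001), and a cutoff similar to those of Cavalcanti and Mărcuț (2022).

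## 3 Formulation and Analysis

This section states the main results and then the two constructions behind them. All proofs are in Appendix A.

### 3.1 Computable operators

Let $K=[-1,1]^n$, and let $\|\cdot\|$ be the supremum norm on $K$. The distance between two pairs $(L,S)$ and $(\tilde L,\tilde S)$ is $\|L-\tilde L\|+\|S-\tilde S\|$.

**Definition 3.1.** A *Poisson operator* is a Lipschitz field $L:K\to\mathrm{Skew}_n(\mathbb R)$ satisfying (1) almost everywhere. A *Poisson pair* consists of a Poisson operator $L$ and a function $S\in C^1(K)$ with $\nabla S\ne0$ and $L\nabla S=0$.

Lipschitz regularity admits ReLU networks for $L$. Any Poisson pair extends to nondegenerate metriplectic data: take any $E$ with $\nabla E\ne0$, and let $M$ be the projector onto $\nabla E^\perp$. Thus $E$ and $M$ play no further role.

A continuous function on a rational box is *computable* if a program, given $j$, prints a rational polynomial uniformly within $2^{-j}$ of it. It is *effectively smooth* if it is $C^\infty$ and it and each of its derivatives are computable. A sequence is computable if one program handles all its terms. An *oracle* is an infinite bit sequence that the program may consult. A *rational ball* is an open ball of pairs with rational polynomial center and rational radius.

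The following standard facts also hold relative to any oracle (see Pour-El and Richards, 1989).

- Arithmetic, composition, maximization over a rational box, and solution of Lipschitz ODEs preserve computability.
- A true strict inequality between computable numbers can be confirmed in finite time.
- A computable function that changes sign on an interval has a computable zero. Indeed, either it has a rational zero or bisection applies.

**Definition 3.2.** An *architecture* is a computable sequence of rational weight boxes $\mathcal W_k$ and functions
$$\mathcal W_k\times K\to \mathrm{Skew}_n(\mathbb R)\times\mathbb R,\qquad (w,x)\mapsto(\tilde L_w(x),\tilde S_w(x)).$$
It is *hard constrained* if $(\tilde L_w,\tilde S_w)$ is a Poisson pair for every $w$. It is *tame* if these functions have computable first derivatives in $x$ and are definable in an o-minimal expansion of the real field.

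The index $k$ ranges over widths, depths and weight ranges, and layers may involve inversion or ODE solves. Finite $C^1$ networks built from polynomials, splines, tanh, sigmoid, softplus or GELU are tame (Wilkie, 1996; Speissegger, 1999). In particular, NMS is tame on weight boxes where $\nabla\tilde S_w\neq0$.

### 3.2 Approximation and error

Call $\beta\in\{0,1\}^{\mathbb N}$ a *diagonal sequence* if $\beta_e$ differs from the output of the $e$-th program on input $e$ whenever that program halts. Such sequences exist. None is computable, since a program computing one would disagree with itself at its own index.

Every statement below about pairs has a *Hamiltonian version*, in which the entropy is deleted and $n\ge6$ is replaced by $n\ge5$. Both versions are proved together.

**Theorem 3.3.** *Let $n\ge6$. There are a $C^\infty$ Poisson pair $(L,S)$, with $S=x_n$, and a number $\varepsilon>0$ with the following property. If $(\tilde L,\tilde S)$ is a Poisson pair at distance less than $\varepsilon$ from $(L,S)$, then every oracle that computes $\tilde L$ computes a diagonal sequence. In particular, $\tilde L$ is not computable.*

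Real weights need not be computable numbers, but this offers no escape.

**Corollary 3.4.** *No hard constrained architecture, and no tame architecture, produces a Poisson pair at distance less than $\varepsilon$ from this $(L,S)$ for any choice of real weights.*

The target in Theorem 3.3 is necessarily noncomputable. Restricting attention to computable targets does not restore universality.

**Theorem 3.5.** *Let $n\ge6$. For every hard constrained architecture, some computable $C^\infty$ Poisson pair lies at positive distance from the set of all its outputs. Moreover, it is undecidable whether a given rational ball contains a Poisson pair.*

The conclusion of Theorem 3.3 is optimal in the following sense.

**Proposition 3.6.** *For every $n$ and every diagonal sequence $\beta$, each $C^2$ Poisson pair is a uniform limit of Poisson pairs computable from $\beta$.*

An oracle computes a diagonal sequence exactly when it computes a complete consistent extension of Peano arithmetic (see Jockusch and Soare, 1972). For $n\ge6$, these are therefore precisely the oracles whose computable Poisson pairs approximate all smooth ones.

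### 3.3 From machines to circle actions

A *machine* has finitely many states $q$, each with a direction $\operatorname{dir}(q)=\pm1$. It has letters $0,\dots,N-1$ and a set of instructions $\iota=(q,a,q',a')$. A *configuration* $c$ consists of a state, a head position $m\ge0$, and letters $(a_i)_{i\ge0}$ that are almost all zero.

The instruction $\iota$ applies when the state is $q$ and $a_m=a$. It writes $a'$, enters $q'$, and moves the head by $\operatorname{dir}(q')$. Several instructions may apply, so a configuration may have several successors. A *run* is a sequence of successive configurations starting from a fixed $c_0$, whose state is $q_0$.

**Definition 3.7.** A machine is *slow* if:

1. no instruction enters $q_0$, and no run moves the head below cell $0$;
2. each instruction is determined by its pair $(q',a')$;
3. after $j$ steps of any run, the head and all nonzero letters lie in the first $O(1+\sqrt j)$ cells.

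**Lemma 3.8.** *Every nondeterministic Turing machine started on a blank tape is simulated step by step by a slow machine. Their infinite runs correspond, computably in both directions.*

Let $\mathbb S=\mathbb R/2\pi\mathbb Z$, and let $\mathcal D$ be the group of orientation-preserving $C^\infty$ diffeomorphisms of $\mathbb S$ that fix $0$.

**Theorem 3.9.** *For every slow machine there are a finitely presented group $G$ and words $z_c$, computable from the configuration $c$, such that:*

*(a) Every infinite run gives a homomorphism $\rho:G\to\mathcal D$ with $\rho(z_c)\ne1$ for all $c$ on the run. If the run is computable, the images of the generators are effectively smooth.*

*(b) If $c$ is reachable from $c_0$ and $z_c\ne1$ in a quotient of $G$, then $z_{c'}\ne1$ in that quotient for some successor $c'$ of $c$.*

### 3.4 From circle actions to Poisson operators

The second construction stores a group action in a Poisson operator, in a way that survives uniformly small perturbations. No closeness of derivatives is assumed, and the perturbation may change the rank.

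**Proposition 3.10.** *Let $G$ be finitely presented and $n\ge6$. To each homomorphism $\rho:G\to\mathcal D$ one can assign a $C^\infty$ Poisson pair $(L_\rho,x_n)$, and to each word $z$ an open set $\mathcal U_z$ of pairs, such that:*

*(a) If $\rho(z)\ne1$, then $(L_\rho,x_n)\in\mathcal U_z$.*

*(b) If $\mathcal U_z$ contains a Poisson pair $(\tilde L,\tilde S)$, then $z\ne1$ in a quotient $\bar G$ of $G$ whose nontrivial words can be enumerated by any oracle that computes $\tilde L$.*

*(c) A program, given $z$, enumerates rational balls whose union is $\mathcal U_z$.*

*(d) If $\rho$ sends the generators to effectively smooth maps, then $L_\rho$ is computable.*

## 4 Algorithm

Together, the two constructions turn an accurate solution of the Jacobi identity into a guide for a nondeterministic computation. Let $G$ be the group of a slow machine.

**Algorithm 1: Decoding a run from a Poisson operator**

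1. **Input:** an oracle computing $\tilde L$, where $(\tilde L,\tilde S)\in\mathcal U_{z_{c_0}}$ is a Poisson pair.
2. Set $c=c_0$.
3. Print $c$ and list its successors.
4. Enumerate the nontrivial words of $\bar G$ until $z_{c'}$ appears for some successor $c'$.
5. Set $c=c'$ and return to step 3.

Step 4 is carried out by integrating ODEs formed from $\tilde L$ around loops and checking whether they fail to close. It always terminates, by Theorem 3.9(b). The output is therefore an infinite run.

## 5 Examples

Two machines, each made slow by Lemma 3.8, supply the targets in the main theorems.

### 5.1 The diagonal machine

At stage $j$, this machine guesses a bit $\beta_j$. It then runs each program $e\le j$ on input $e$ for $j$ steps, and it stops if any of them outputs $\beta_e$. Its infinite runs correspond exactly to the diagonal sequences. Any one of them yields the target in Theorem 3.3.

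### 5.2 The halting machine

This machine guesses an integer $e$, reaching a configuration $c(e)$. It then simulates program $e$ on input $e$, and it stops if that program halts. An infinite run passes through $c(e)$ exactly when the program does not halt, and this run is computable. These runs yield the targets in Theorem 3.5.

## 6 Conclusion

In dimension six and higher, no computable parameterization of metriplectic data is both universal and exactly compatible with the Jacobi identity. The omission of this identity from NMS is therefore necessary for its universal approximation property. An exact method must restrict its class of operators.

The result has three limitations. It concerns the operator $L$, which records the reversible response to all energies, and it does not prevent fitting the trajectories of one system with different operators. The targets are artificial, and no numerical value of $\varepsilon$ is claimed. Finally, the metriplectic dimensions $n=4,5$ and the Hamiltonian dimensions $n=3,4$ are not settled here.

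## References

- G. Baumslag. A finitely presented metabelian group with a free abelian derived group of infinite rank. *Proc. AMS* 35, 1972.
- C. H. Bennett. Logical reversibility of computation. *IBM J. Res. Dev.* 17, 1973.
- D. Calegari. Dynamical forcing of circular groups. *Trans. AMS* 358, 2006.
- J. Cannon, W. Floyd, and W. Parry. Introductory notes on Richard Thompson's groups. *Enseign. Math.* 42, 1996.
- G. Cavalcanti and I. Mărcuț. Poisson structures with compact support. Preprint, 2022.
- Y. Chen, T. Matsubara, and T. Yaguchi. Neural symplectic form. *NeurIPS*, 2021.
- M. Colbrook, V. Antun, and A. Hansen. The difficulty of computing stable and accurate neural networks. *PNAS* 119, 2022.
- J. Dhesi, T. Yaguchi, and C.-B. Schönlieb. Structure preserving neural networks for Nambu-Poisson dynamics. arXiv:2612.03527, 2026.
- R. Gompf. Creating Stein surfaces by topological isotopy. *J. Differential Geom.*, 2023. arXiv:2002.02042.
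- M. Grmela and H. C. Öttinger. Dynamics and thermodynamics of complex fluids I. *Phys. Rev. E* 56, 1997.
- A. Gruber, K. Lee, H. Lim, N. Park, and N. Trask. Efficiently parameterized neural metriplectic systems. *ICLR*, 2025. arXiv:2405.16305.
- X. Gu and Q. Wang. Generalized skew-gradient embedding for thermodynamically consistent systems. arXiv:2607.09617, 2026.
- A. Haefliger. Structures feuilletées et cohomologie à valeur dans un faisceau de groupoïdes. *Comment. Math. Helv.* 32, 1958.
- P. Jin, Z. Zhang, I. Kevrekidis, and G. Karniadakis. Learning Poisson systems and trajectories of autonomous systems via Poisson neural networks. *IEEE TNNLS*, 2022.
- C. Jockusch and R. Soare. $\Pi^0_1$ classes and degrees of theories. *Trans. AMS* 173, 1972.
- C. F. Miller III. The word problem in quotients of a group. In *Aspects of Effective Algebra*, 1981.
- C. Moore. Unpredictability and undecidability in dynamical systems. *Phys. Rev. Lett.* 64, 1990.
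- P. J. Morrison. A paradigm for joined Hamiltonian and dissipative systems. *Physica D* 18, 1986.
- D. Myers. Nonrecursive tilings of the plane II. *J. Symbolic Logic* 39, 1974.
- M. Pour-El and J. I. Richards. *Computability in Analysis and Physics*. Springer, 1989.
- M. Šípka, M. Pavelka, O. Esen, and M. Grmela. Direct Poisson neural networks. arXiv:2305.05540, 2023.
- P. Speissegger. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508, 1999.
- J. Sulskis and S. Ravi. Poisson-GENERIC neural operators. arXiv:2610.05570, 2026.
- Y. Vorobjev. Coupling tensors and Poisson geometry near a single symplectic leaf. *Banach Center Publ.* 54, 2001.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS* 9, 1996.

## A Proof of Theoretical Results

### A.1 Slow machines

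*Proof of Lemma 3.8.* After standard normalizations, the given machine stays in cells $1,2,\dots$, starts in cell $1$, and never re-enters $q_0$. Its states may also be assumed to record the direction in which they are entered.

The new machine keeps a letter $\#$ in cell $0$. Every other cell holds a triple $(e,\mu,\kappa)$. Here $e$ is an old letter, $\mu\in\{0,1\}$ is a mark, and $\kappa$ is an old instruction or $\varnothing$. The new letter $0$ is $(\text{blank},0,\varnothing)$.

For each old instruction $\iota=(q,a,q',a')$, add states $\iota^1,\iota^2$. For each old state $q\neq q_0$, add states $q^3,q^4,q^5$. The states $\iota^1,q^4$ have direction $-1$, and the other added states have direction $+1$. The new instructions are as follows.

| State | Reads | Enters | Writes |
|---|---|---|---|
| $q$ | $(a,0,\kappa)$ | $\iota^1$ | $(a',1,\kappa)$ |
| $\iota^1$ | $(e,0,\kappa)$ | $\iota^1$ | same |
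| $\iota^1$ | $\#$ | $\iota^2$ | same |
| $\iota^2$ | $(e,\mu,\kappa)$, $\kappa\ne\varnothing$ | $\iota^2$ | same |
| $\iota^2$ | $(e,\mu,\varnothing)$ | $(q')^3$ | $(e,\mu,\iota)$ |
| $q^3$ | $(e,\mu,\varnothing)$ | $q^4$ | same |
| $q^4$ | $(e,\mu,\kappa)$, $\kappa\ne\varnothing$ | $q^4$ | same |
| $q^4$ | $\#$ | $q^5$ | same |
| $q^5$ | $(e,0,\kappa)$ | $q^5$ | same |
| $q^5$ | $(e,1,\kappa)$ | $q$ | $(e,0,\kappa)$ |

Condition 1 of Definition 3.7 is clear. Condition 2 holds because the last two columns determine the first two.

The $i$-th simulated step marks the head position, records $\iota$ in cell $i$, and returns to the mark. It takes at least $i$ moves and stays in cells $0,\dots,i+1$. This gives condition 3. Choices occur only in the first row, so the runs of the two machines correspond. ∎

### A.2 The circle action

The function $X=\cos\theta/\sin^2\theta$ is a coordinate onto $\mathbb R$ on each of the arcs $(0,\pi)$ and $(-\pi,0)$. It tends to $+\infty$ at $\theta=0$. The fields
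$$\partial_X=-\frac{\sin^3\theta}{1+\cos^2\theta}\,\partial_\theta,\qquad X\partial_X=-\frac{\sin\theta\cos\theta}{1+\cos^2\theta}\,\partial_\theta$$
are smooth on $\mathbb S$, so increasing affine maps of $X$ belong to $\mathcal D$. Bounded $X$-intervals will always be taken in the arc $(0,\pi)$.

Set $p=100N$ and
$$s(X)=pX,\qquad t(X)=X+1,\qquad T=t^p,\qquad \sigma_a=s^{-1}t^a\quad(0\le a<N),$$
$$B=(-\tfrac12,\tfrac12),\qquad I_0=[-\tfrac14,\tfrac14],\qquad J=\big(\tfrac Np,\tfrac{N+1}p\big).$$
Each $\sigma_a$ maps $I_0$ into its interior.

Every $\theta$-derivative of $X$ is bounded by a polynomial in $|X|$. Let $Y$ be a smooth field supported in $B$, and let $\gamma(X)=\lambda X+\mu$ with $0<\lambda\le1$. The chain rule then gives
$$\|\gamma_*Y\|_{C^r(\mathbb S)}\le C_r\big((2+|\mu|)/\lambda\big)^{C_r}, \tag{2}$$
where $C_r$ depends only on $r$ and $Y$.

Write ${}^gh=ghg^{-1}$. A *positive word* is a possibly empty product without inverses. A *model* is a finitely presented group with a homomorphism to $\mathcal D$, and statements about supports refer to the images of its elements.

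To *enlarge* a model is to add finitely many generators, with assigned images, and finitely many relations that hold for the images. Identities in a model persist under enlargement. The first lemma obtains infinitely many commutation relations in this way.

**Lemma A.1.** *Let $I$ be a closed arc, and let $\alpha_1,\dots,\alpha_r$ be elements of a model that map $I$ into its interior. Let $\mathcal V$ be a finite set of elements supported in $I$, and let $\mathcal C$ be a finite set of elements fixing $I$ pointwise. After enlargement, $\mathcal C$ commutes with ${}^wv$ for every $v\in\mathcal V$ and every positive word $w$ in the $\alpha_i$.*

*Proof.* Choose a closed arc $I'\subset\operatorname{int}I$ containing all $\alpha_j(I)$. Add generators $\hat\alpha_i$ that are supported in $I$ and agree with $\alpha_i$ on $I'$. Let $\Sigma$ be the subgroup generated by the $\hat\alpha_i$, by $\mathcal V$, and by the sets ${}^{\alpha_j}\mathcal V$. It is supported in $I$, and each ${}^{\alpha_j}\Sigma$ is supported in $I'$.

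Finitely many true relations therefore state that $\mathcal C$ commutes with $\Sigma$, and that each $\hat\alpha_i^{-1}\alpha_i$ commutes with each ${}^{\alpha_j}\Sigma$. Add these relations.

It remains to show that ${}^wv\in\Sigma$. This holds by definition for words of length at most one. For $w=\alpha_i\alpha_jw'$, induction gives ${}^{\alpha_jw'}v\in\Sigma\cap{}^{\alpha_j}\Sigma$. Conjugating this element by $\alpha_i$ is thus the same as conjugating it by $\hat\alpha_i\in\Sigma$. ∎

The next lemma will allow a letter on the tape to be tested by finitely many relations. Its point is that infinitely many translates of a local element are recovered from finitely many elements with exponentially decaying amplitudes.

**Lemma A.2.** *There is a model $G_0$ with elements $s,t,u$ and a finitely generated subgroup $\bar\Lambda$ such that:*

1. *$s,t$ act as above, and $sts^{-1}=t^p$;*
2. *$u$ acts nontrivially and is supported in $J$;*
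3. *$\bar\Lambda$ moves only points of $\bigcup_{k\ge0}(pk+B)$;*
4. *${}^{T^kw}u\in\bar\Lambda$ for every $k\ge0$ and every positive word $w$ in the $\sigma_a$.*

*Proof.* Choose the following smooth fields, all compactly supported in $B$.

- $Y_3$ equals $\frac1{10}\partial_X$ on $[-\frac15,\frac15]$ and points to the left at $X=\frac25$.
- $Y_1$ is supported in $J$ and $Y_2$ is supported in $J-\frac1{10}$. With $g_i=\exp Y_i$, they are chosen so that $u=[g_1,{}^{g_3}g_2]$ is nontrivial. Both entries of this commutator are supported in $J$.
- $Z_a$ equals $-(\log p)\big(X-\frac a{p-1}\big)\partial_X$ on $I_0$. Thus $h_a=\exp Z_a$ agrees with $\sigma_a$ on $I_0$.

For each of these fields $Y$, introduce generators
$$g=\exp Y,\qquad g^+=\exp\sum_{k\ge1}2^{-k}(T^k)_*Y,$$
and put $\bar g=gg^+$. The series converges in every $C^r$ by (2). Begin with these generators, together with $s,t$, and the true relations
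$$sts^{-1}=t^p,\qquad (g^+)^2={}^T(gg^+),\qquad [g_1^+,{}^{g_3^+}g_2^+]=1. \tag{3}$$
The last relation is true because $\exp(\tau Y_3)(J-\frac1{10})$ misses $J$ for $0\le\tau\le\frac12$.

Let $\Lambda,\Lambda^+,\bar\Lambda$ be generated by the elements $g$, $g^+$, $\bar g$ respectively. Properties 1–3 hold. To obtain property 4, apply Lemma A.1 three times.

First, take the two-sided arc $I=\{X\ge1\}\cup\{\theta=0\}$ and the map $T$. Let $\mathcal V$ consist of all ${}^Tg$ and $g^+$, and let $\mathcal C$ consist of all $g$. After conjugating the resulting identities by powers of $T$, the subgroups
$$\Lambda,\ {}^T\Lambda,\ \dots,\ {}^{T^k}\Lambda,\ {}^{T^k}\Lambda^+$$
commute pairwise for every $k$. Repeated squaring with (3) now gives
$$\bar g^{\,2^k}=\prod_{j=0}^k{}^{T^j}\big(g^{2^{k-j}}\big)\cdot{}^{T^k}g^+.$$
Consequently, for any word $\omega$ in the generators of $\Lambda$,
$$\omega\big(\bar g^{\,2^k}\big)=\prod_{j=0}^k{}^{T^j}\omega\big(g^{2^{k-j}}\big)\cdot{}^{T^k}\omega(g^+), \tag{4}$$
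where each substitution is made in all generators at once.

Second, take $I=[\frac1{10},\frac25]$, the map $g_3$, $\mathcal V=\{{}^{g_3^2}g_2\}$ and $\mathcal C=\{g_1\}$. Then $g_1$ commutes with ${}^{g_3^i}g_2$ for all $i\ge2$, and so do their powers. Apply (4) to $\omega=[g_1,{}^{g_3}g_2]$. The factors with $j<k$ are trivial, and the last factor is trivial by (3). Hence
$${}^{T^k}u=\omega\big(\bar g^{\,2^k}\big)\in\bar\Lambda .$$

Third, take $I=I_0$, the maps $\sigma_a$, $\mathcal V=\{u\}$ and $\mathcal C=\{h_a^{-1}\sigma_a\}_a$. Induction on the length of a positive word $w$ gives ${}^{w(\sigma)}u={}^{w(h)}u$. By (4), the element $w(\bar h^{2^k})$ equals ${}^{T^k}w(h)$ times elements that commute with ${}^{T^k}\Lambda$. Therefore
$${}^{T^kw(\sigma)}u={}^{w(\bar h^{2^k})}\big({}^{T^k}u\big)\in\bar\Lambda .\qquad∎$$

*Proof of Theorem 3.9.* For a configuration $c$ and an instruction $\iota=(q,a,q',a')$, define
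$$\gamma_c=s^{-m}\,t^{\sum_ia_ip^i},\qquad \gamma_\iota=s^{-\operatorname{dir}(q')}\,t^{a'-a},\qquad u_c={}^{\gamma_c}u .$$
The relation $s^{-1}t^p=ts^{-1}$ shows that $\gamma_{c'}=\gamma_\iota\gamma_c$ whenever $\iota$ takes $c$ to $c'$. It also shows that
$$\gamma_c=t^{a_m}T^k\sigma_{a_{m-1}}\cdots\sigma_{a_0},\qquad k=\sum_{i>m}a_ip^{i-m-1}.$$
With Lemma A.2, this gives
$$\gamma_c(J)\subset pk+a_m+I_0,\qquad {}^{t^{-a_m}}u_c\in\bar\Lambda. \tag{5}$$

Form $G$ from $G_0$ by adding a generator $f_\iota$ for each instruction. Let $F_q$ be the product of the $f_\iota$ over instructions leaving $q$. Here and below, products are taken in a fixed order. Impose the relations
$$\big[{}^{t^{i-a}}f_\iota,\bar\Lambda\big]=1\qquad(\iota\text{ reads }a,\quad 0<|i|<N), \tag{6}$$
$$F_q^2=\prod_{\iota\text{ enters }q}{}^{\gamma_\iota}f_\iota\qquad(q\ne q_0). \tag{7}$$
These amount to finitely many relations, since $\bar\Lambda$ is finitely generated. For $c$ with state $q$, put $z_c=[F_q,u_c]$.

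(a) Choose a nonzero field $Y_0$ supported in a subinterval of $J$ that is disjoint from its image under $u$. Then $\exp(\tau Y_0)$ does not commute with $u$ for any $\tau>0$. Put $Y_c=(\gamma_c)_*Y_0$.

The points of $\gamma_c(J)$ have base-$p$ expansion
$$\cdots a_{m+1}a_m\,.\,a_{m-1}\cdots a_0\,N\cdots .$$
The first occurrence of the digit $N$ determines $m$, and the preceding digits determine the tape. Hence any two fields $Y_c$ are equal or have disjoint supports.

Let $c_0,c_1,\dots$ be an infinite run with instructions $\iota_0,\iota_1,\dots$. Set
$$\rho(f_\iota)=\exp\sum_{j:\ \iota_j=\iota}2^{-j}Y_{c_j}.$$
Slowness and (2) give $\|Y_{c_j}\|_{C^r}\le e^{O_r(1+\sqrt j)}$. The series therefore converges in every $C^r$, and the maps $\rho(f_\iota)$ are commuting elements of $\mathcal D$.

By (5), the map ${}^{t^{i-a}}\rho(f_\iota)$ moves only points of $\bigcup_k(pk+i+I_0)$. This set misses $\bigcup_k(pk+B)$, so (6) holds. Both sides of (7) act as $\exp\sum 2^{1-j}Y_{c_j}$, where the sum runs over the $j\ge1$ for which $c_j$ has state $q$. Thus $\rho$ is a homomorphism.

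If $c$ lies on the run and has state $q$, then $\rho(F_q)$ acts on $\gamma_c(J)$ as a positive-time flow of $Y_c$. Hence $\rho(z_c)\ne1$.

Finally, the finitely many fields and extensions chosen above can be taken effectively smooth. For a computable run, each series has computable terms and a computable rate of convergence in each $C^r$. Its flow is then effectively smooth as well.

(b) Work in the given quotient. Suppose $c$ has state $q$ and scanned letter $a$, and put $v={}^{t^{-a}}u_c\in\bar\Lambda$.

Since $z_c\ne1$, some $f_\iota$ with $\iota$ leaving $q$ fails to commute with $u_c$. Equivalently, ${}^{t^{-a}}f_\iota$ fails to commute with $v$. If $\iota$ read a letter $e\ne a$, this would contradict (6) with $i=e-a$. So $\iota=(q,a,q',a')$ applies to $c$ and produces a successor $c'$. Conjugation shows that ${}^{\gamma_\iota}f_\iota$ does not commute with $u_{c'}$.

Let $\kappa\neq\iota$ be another instruction entering $q'$, reading $e$ and writing $e'$. Then $e'\ne a'$ by Definition 3.7. The element ${}^{\gamma_\kappa}f_\kappa$ commutes with $u_{c'}$ exactly when ${}^{t^{e'-a'-e}}f_\kappa$ commutes with $v$. This holds by (6) with $i=e'-a'$.

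Thus exactly one factor on the right of (7), written for $q'$, fails to commute with $u_{c'}$. It follows that $F_{q'}^2$, and hence $F_{q'}$, does not commute with $u_{c'}$. ∎

### A.3 The Poisson operator

The following result is used to make the target smooth on an entire cube. It is the finite case of Theorem 1.1 in Gompf (2023).

> A finite, collared, topologically embedded 4-dimensional 2-handlebody in a complex surface can be moved by a topological ambient isotopy so that its interior is Stein.

**Lemma A.3.** *For every finite presentation of a group $G$, there are a connected open set $U\subset\mathbb R^4$, an open set $W\Subset U$, a homomorphism $\pi_1(U)\to G$, and a computable $C^\infty$ Poisson tensor $P$ on $\mathbb R^4$ such that:*

1. *$P$ is invertible on $W$ and zero elsewhere;*
2. *the generators of $G$ are the images of rational polygonal loops in $W$ with a common base point;*
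3. *the loops spelled by the relators are null-homotopic in $W$.*

*Proof.* Take a finite simplicial 2-complex with fundamental group $G$, and map it linearly to $\mathbb R^4=\mathbb C^2$ with its vertices in general position. The map identifies only finitely many points. Its image therefore has fundamental group $G*F$ with $F$ free.

A regular neighborhood of the image is a collared 2-handlebody. Gompf's theorem gives a Stein open set $U$ with $\pi_1(U)\cong G*F$. Use the retraction onto $G$. Choose rational polygonal loops for the generators of the factor $G$, and null-homotopies for the relators.

Since $U$ is Stein, it has a smooth strictly plurisubharmonic exhaustion $\phi_0$. After subtracting a constant, $\phi_0<-1$ on the loops and homotopies. Cover $\{\phi_0\le1\}$ by finitely many rational Euclidean balls with union $V\Subset U$. Take a rational polynomial $\phi$ so close to $\phi_0$ in $C^2(\bar V)$ that it is strictly plurisubharmonic there and $|\phi-\phi_0|<1$. Then $W=\{b\in V:\phi(b)<0\}$ is relatively compact in $V$, and it satisfies 2 and 3.

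On $W$, let $P$ be the inverse of the Kähler form
$$dd^ce^{-1/\phi}=\phi^{-2}e^{-1/\phi}\Big(dd^c\phi+(\phi^{-2}-2\phi^{-1})\,d\phi\wedge d^c\phi\Big).$$
The form in parentheses is uniformly positive, and each of its derivatives is bounded by a power of $1/|\phi|$, up to a constant. The derivatives of its inverse obey bounds of the same kind. Because of the factor $\phi^2e^{1/\phi}$, every derivative of $P$ therefore tends to zero at $\partial W$.

The extension of $P$ by zero is thus smooth and Poisson. The formula and these bounds also show that it is computable. ∎

Next, consider coordinates $(b,\xi)$ in which the $bb$-block $P$ of a skew field $L$ is invertible. There is a unique decomposition
$$L=HPH^\intercal+\begin{pmatrix}0&0\\0&\nu\end{pmatrix},\qquad H=\begin{pmatrix}I\\ \Gamma\end{pmatrix}, \tag{8}$$
and $\Gamma,\nu$ are rational functions of the entries of $L$. A curve is *horizontal* if $\dot\xi=\Gamma\dot b$. For smooth $L$, the next lemma is a standard property of symplectic leaves.

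**Lemma A.4.** *Let $L$ be locally Lipschitz and satisfy (1) almost everywhere on an open set where $P$ is invertible. A horizontal curve that starts in $\{\nu=0\}$ remains there. If all paths in a smooth homotopy with fixed endpoints lift horizontally from one point of $\{\nu=0\}$, then their lifts have the same endpoint.*

*Proof.* All bounds are taken on a compact neighborhood of the curves in question. Let $X_\alpha$ be the columns of $L$, and let $A_\alpha=DX_\alpha$. The Jacobi identity gives, almost everywhere,
$$X_\alpha(L)=A_\alpha L+LA_\alpha^\intercal,\qquad [X_\alpha,X_\beta]=L\nabla L_{\beta\alpha}.$$
Put $\mathcal N=\begin{pmatrix}-\Gamma^\intercal\\ I\end{pmatrix}$. Then $\mathcal N^\intercal L=(0\ \ \nu)$ and $\nu=\mathcal N^\intercal L\mathcal N$.

The columns $H_i$ of $H$ are combinations of the $X_\alpha$ with Lipschitz coefficients. By the first identity, every term of $H_i(\mathcal N^\intercal L\mathcal N)$ contains a factor $\mathcal N^\intercal L$ or $L\mathcal N$. By the second, $[H_i,H_j]=Lv$ with $v$ bounded. This bracket has zero $b$-component, so its $\xi$-component is $\mathcal N^\intercal Lv$. Hence
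$$|H_i(\nu)|+|[H_i,H_j]|\le C|\nu|\quad\text{almost everywhere.}$$

Denote mollification at scale $\eta$ by a superscript. For Lipschitz $f,g$, one has $f^\eta\,\partial g^\eta-(f\,\partial g)^\eta=O(\eta)$ uniformly. Therefore
$$|H^\eta_i(\nu^\eta)|+|[H^\eta_i,H^\eta_j]|\le C(|\nu^\eta|+\eta)\quad\text{everywhere.}$$
By Grönwall's inequality, $\nu^\eta=O(\eta)$ along any $\Gamma^\eta$-lift that starts at a zero of $\nu$. These lifts converge uniformly to the $\Gamma$-lifts, which proves the first claim.

For a homotopy $b(\tau,\lambda)$, let $\xi(\tau,\lambda)$ denote the $\Gamma^\eta$-lifts in the variable $\tau\in[0,1]$. The vector $\zeta=\partial_\lambda\xi-\Gamma^\eta\partial_\lambda b$ vanishes at $\tau=0$ and satisfies
$$\partial_\tau\zeta=\sum_i(\partial_\xi\Gamma^\eta_i)\,\zeta\,\partial_\tau b_i+\sum_{i,j}[H_j^\eta,H_i^\eta]\,\partial_\tau b_i\,\partial_\lambda b_j .$$
The last sum is $O(\eta)$, so $\zeta=O(\eta)$. At $\tau=1$ one has $\zeta=\partial_\lambda\xi$. Letting $\eta\to0$ proves the second claim. ∎

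*Proof of Proposition 3.10.* Let $d=n-1$, or $d=n$ in the Hamiltonian version. Write $d=5+2m$ or $d=6+2m$. The coordinates $y$ and $\upsilon$ below are present only when $d$ is even. It suffices to work on a large rational cube, which is then rescaled to $K$.

**Step 1: the operator.** Take $U,W,P$ from Lemma A.3, translated so that $b_1>0$ on $\bar W$. Let $\hat U\to U$ be the covering with deck group $G$. By lifting a finite partition of unity, choose an effectively smooth, compactly supported $\chi\ge0$ on $\hat U$ with $\sum_{g}\chi(g\hat b)=1$ over a neighborhood $V'\subset\{b_1>0\}$ of $\bar W$.

Lift each $\rho(g)$ to a diffeomorphism of $\mathbb R$ fixing $0$, and set
$$\Theta(\hat b,\vartheta)=\sum_{g\in G}\chi(g\hat b)\,\rho(g)(\vartheta).$$
This function is invariant under the diagonal action of $G$. It satisfies $\partial_\vartheta\Theta>0$ and $\Theta(\hat b,\vartheta+2\pi)=\Theta(\hat b,\vartheta)+2\pi$.

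The product Poisson tensor $P+\upsilon^3\,\partial_\vartheta\wedge\partial_\upsilon$ on $\hat U\times\mathbb S\times\mathbb R$ is invariant under
$$(\hat b,\vartheta,\upsilon)\mapsto\Big(g\hat b,\ \rho(g)(\vartheta),\ \upsilon\sqrt{\rho(g)'(\vartheta)}\Big).$$
Over $V'$, the quotient has global coordinates $b$, $\theta=\Theta$ and $y=\upsilon\sqrt{\partial_\vartheta\Theta}$. In these coordinates the tensor takes the form (8), with
$$\nu=y^3\,\partial_\theta\wedge\partial_y$$
(and $\nu=0$ when $y$ is absent). The $\theta$-row $\Gamma^\theta=\partial_b\Theta$ of $\Gamma$ depends only on $(b,\theta)$. Horizontal curves keep $\vartheta$ constant. Hence, composing loops from right to left, transport of $\theta$ around the loop spelled by $z$ is conjugate to $\rho(z)$.

Embed $V'\times\mathbb S$ in $\mathbb R^5$ by
$$(b,\theta)\mapsto(b_1\cos\theta,\ b_1\sin\theta,\ b_2,\ b_3,\ b_4).$$
For $b\notin W$ the tensor equals $\nu$. Since $\partial_\theta=x_1\partial_{x_2}-x_2\partial_{x_1}$, the formula for $\nu$ extends it to a smooth Poisson tensor on all of $\mathbb R^5$ or $\mathbb R^6$.

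Take the direct sum with a canonical block on $\mathbb R^{2m}$ and, in the metriplectic version, a zero block for $x_n$. The result is $L_\rho$. Only finitely many maps $\rho(g)$ enter this construction, so the formulas also give (d).

**Step 2: the open sets.** From now on, include the $2m$ canonical coordinates in $b$. The remaining coordinates $\xi$ are $\theta$ and whichever of $y,x_n$ are present.

Let $D\subset W\times\mathbb R^{2m}$ be a finite union of closed rational boxes whose interior contains the loops and null-homotopies. Let $b_0$ be their base point. Let $\Omega$ be the compact set where $b\in D$, $\theta\in\mathbb S$, and the other components of $\xi$ lie in $[-1,1]$. The cube is chosen to contain $\Omega$ in its interior.

A pair $(\tilde L,\tilde S)$ belongs to $\mathcal U_z$ if it meets two conditions. The first is that, in the notation of (8),
$$\det\tilde P\ne0,\qquad|\tilde\nu_{\theta y}-y^3|<\tfrac18,\qquad|\tilde S-x_n|<\tfrac14\qquad\text{on }\Omega, \tag{9}$$
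where inequalities involving absent variables are omitted.

The second is that there exist rational numbers $\theta_0,\delta$ and a row $\Gamma^*$ of rational polynomials in $b,\cos\theta,\sin\theta$ such that
$$\max_\Omega|\tilde\Gamma^\theta-\Gamma^*|<\delta,\qquad \operatorname{dist}_{\mathbb S}(\theta^*,\theta_0)>\delta\,\ell\,\exp\big(\ell\max_\Omega|\partial_\theta\Gamma^*|\big). \tag{10}$$
Here $\ell$ is the length of the loop spelled by $z$. The angle $\theta^*$ is obtained by solving $\dot\theta=\Gamma^*\dot b$ around this loop, starting from $\theta_0$.

If $\rho(z)\ne1$, choose a rational $\theta_0$ that is moved by transport for $L_\rho$. Taking $\delta$ small and $\Gamma^*$ sufficiently $C^1$-close to $\Gamma^\theta$ gives (10). Since (9) is clear for $(L_\rho,x_n)$, this proves (a).

For fixed $(\theta_0,\delta,\Gamma^*)$, the conditions are strict inequalities between quantities that can be computed from uniform approximations to the pair. List every rational ball on which interval arithmetic confirms them for some triple. These balls have union $\mathcal U_z$, which proves (c).

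**Step 3: a computable zero of $\tilde\nu$.** Let $(\tilde L,\tilde S)\in\mathcal U_z$ be a Poisson pair, and fix an oracle computing $\tilde L$. Computability below is relative to this oracle. The goal is a computable point $x^0$ with $b=b_0$, $\theta=\theta_0$ and $\tilde\nu(x^0)=0$. In the metriplectic version, it should also have $x_n=0$.

If $\xi=\theta$, then $\tilde\nu=0$ everywhere. If $\xi=(\theta,y)$, then $\tilde\nu_{\theta y}$ has opposite signs at $y=\pm\frac12$ by (9), so it has a computable zero in between.

When an entropy is present, $\tilde L\nabla\tilde S=0$ and (8) give
$$\tilde H^\intercal\nabla\tilde S=0,\qquad\tilde\nu\,\nabla_\xi\tilde S=0. \tag{11}$$
The first equation and $\nabla\tilde S\ne0$ imply $\nabla_\xi\tilde S\ne0$. If $\xi=(\theta,x_n)$, then $\tilde\nu$ is a singular $2\times2$ skew matrix, so it vanishes everywhere.

Finally, let $\xi=(\theta,y,x_n)$. By (11), the axial vector of $\tilde\nu$ equals $\psi\nabla_\xi\tilde S$ for a continuous function $\psi$. In particular, $\tilde\nu_{\theta y}=\psi\,\partial_{x_n}\tilde S$.

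Fix $b=b_0$ and $\theta=\theta_0$. By (9), $\partial_{x_n}\tilde S$ does not vanish on the two segments $y=\pm\frac12$, $|x_n|\le\frac12$. It is positive on both, because $\tilde S$ is negative at $x_n=-\frac12$ and positive at $x_n=\frac12$. Thus $\psi$ has opposite signs at the ends of the segment $|y|\le\frac12$, $x_n=0$.

Choose a rational polynomial vector $v(y)$ with $v\cdot\nabla_\xi\tilde S>0$ along this segment. The inner product of $v$ with the axial vector of $\tilde\nu$ is computable and has the sign of $\psi$. A computable zero of this function supplies $x^0$.

**Step 4: the quotient.** Let $\mathcal Z\subset\Omega$ be the set where $\tilde\nu=0$ and, when an entropy is present, $\tilde S=\tilde S(x^0)$. By Lemma A.4 and (11), horizontal curves that start in $\mathcal Z$ stay in $\mathcal Z$. By (9), the components of $\xi$ other than $\theta$ have absolute value less than $\frac12$ on $\mathcal Z$.

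Consequently, every piecewise smooth path in $\operatorname{int}D$ lifts completely from any point of $\mathcal Z$ above its start. By Lemma A.4, null-homotopic loops have closed lifts. Transport around the generating loops therefore defines an action of $G$ on the fiber of $\mathcal Z$ over $b_0$. Let $\bar G$ be the image of $G$ in the permutation group of the orbit $Gx^0$.

By Grönwall's inequality, the $\theta$-coordinate of $zx^0$ differs from $\theta^*$ by at most $\delta\ell\exp(\ell\max_\Omega|\partial_\theta\Gamma^*|)$. Hence (10) gives $zx^0\ne x^0$, so $z\ne1$ in $\bar G$.

The points $wx^0$ are computable uniformly in the word $w$, because they are obtained by solving an ODE with a fixed Lipschitz bound along rational polygons. A word $w$ is nontrivial in $\bar G$ exactly when $ww'x^0\ne w'x^0$ for some word $w'$. Searching for such inequalities enumerates the nontrivial words. This proves (b). ∎

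### A.4 The approximation results

*Proof of Theorem 3.3.* Apply Theorem 3.9(a) to an infinite run of the diagonal machine, and take $L=L_\rho$. By Proposition 3.10(a), the open set $\mathcal U_{z_{c_0}}$ contains a ball of some radius $\varepsilon>0$ about $(L,x_n)$.

Let $(\tilde L,\tilde S)$ be a Poisson pair in this ball. By Proposition 3.10(b) and Theorem 3.9(b), Algorithm 1 computes an infinite run from any oracle for $\tilde L$. The guesses on this run form a diagonal sequence. ∎

*Proof of Corollary 3.4.* Suppose that weights $w^*\in\mathcal W_k$ give a Poisson pair with error less than $\varepsilon$. It suffices to find computable weights with the same property, since this contradicts Theorem 3.3. For a hard constrained architecture, nearby rational weights will do.

For a tame architecture, let $R(w)\ge0$ be the maximum over $K$ of the norms of $\tilde L_w\nabla\tilde S_w$ and of the residual in (1). This function is computable and definable. Choose a rational box $O$ that is a neighborhood of $w^*$ in $\mathcal W_k$, on which the error is less than $\varepsilon$ and $\nabla\tilde S_w\ne0$. The set $\{R=0\}\cap O$ is nonempty and definable.

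By o-minimality, each coordinate projection of a definable set is finite or contains an interval. Whenever one contains an interval, fix that coordinate at a rational value in the interval. After finitely many steps, a nonempty finite set of zeros remains in a rational coordinate slice.

Each of these zeros is computable. Indeed, isolate it in a rational box, and then discard subboxes on which $R>0$ is confirmed. By compactness, the remaining set shrinks to the zero. ∎

*Proof of Theorem 3.5.* Use the halting machine, and write $\mathcal U_e=\mathcal U_{z_{c(e)}}$.

If program $e$ does not halt on input $e$, then $\mathcal U_e$ contains a computable $C^\infty$ Poisson pair, by Theorem 3.9(a) and Proposition 3.10(a),(d). If it halts, then $\mathcal U_e$ contains no Poisson pair. Otherwise Proposition 3.10(b) and Theorem 3.9(b) would give an infinite run through $c(e)$.

The set of nonhalting indices cannot be enumerated. By Proposition 3.10(c), it follows that no program decides which rational balls contain a Poisson pair.

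Now fix a hard constrained architecture. The indices $e$ for which some output with rational weights lies in $\mathcal U_e$ can be enumerated, and all of them are nonhalting. Some nonhalting $e$ is therefore omitted. Since $\mathcal U_e$ is open, it contains no output with real weights either. The computable smooth pair in $\mathcal U_e$ is the required target. ∎

*Proof of Proposition 3.6.* Let $F=(L,S)$ be a $C^2$ Poisson pair. Choose a rational polynomial pair $A$ and a rational $\delta>0$ with $\|F-A\|_{C^1}\le\delta$. Take $\delta$ so small that every pair within $\delta$ of $A$ in $C^1$ has the desired accuracy and a nonvanishing entropy gradient.

Fix a large rational $C$. At each rational $x\in K$, introduce unknown values $\tilde F(x)$ and derivatives $\tilde F'(x)$, with entries in $[-C,C]$. Impose skew-symmetry, the identity (1), the equation $\tilde L\nabla\tilde S=0$, and $\delta$-closeness to $A$ and $A'$. For all rational $x,x'$, also impose
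$$|\tilde F'(x)-\tilde F'(x')|\le C|x-x'|,\qquad|\tilde F(x)-\tilde F(x')-\tilde F'(x')(x-x')|\le C|x-x'|^2.$$

This is a computable list of closed polynomial conditions, and $F$ satisfies it when $C$ is large enough. Every solution extends to a $C^1$ Poisson pair of the desired accuracy, and the extension is computable from the solution.

Encode the unknowns by interleaved binary expansions. Consider the strings that are not refuted by interval arithmetic, where each prefix of length $j$ is tested against the first $j$ conditions. They form an infinite decidable binary tree, and its branches encode solutions.

It remains to compute a branch from $\beta$. At a node with infinitely many descendants, form the program that searches for a child with finitely many descendants and outputs that child's label. If this program has index $e$, move to the child labeled $\beta_e$. At most one child has finitely many descendants, and the diagonal property avoids it. Repeating this step computes a branch. ∎
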